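# Sharp Error Bounds for Hidden-Layer Concatenated Physics Informed Neural Networks Approximating Hyperbolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known energy estimates for hidden-layer concatenated physics informed neural networks (HLConcPINNs), applied to the wave and nonlinear Klein-Gordon equations, contain the square root of the boundary loss multiplied by a $C^1$ norm of the trained network. We determine what the loss controls when nothing is known about the network. For both equations, the squared residuals bound the energy of the error weighted by the distance to the boundary, with a constant independent of the architecture and the parameters. For the periodic wave equation the constant is linear in the time horizon and the number of time blocks, where the earlier one was exponential. In one space dimension the weight can be dropped. In higher dimensions it is optimal, and 28 tanh nodes added to any network for the wave equation can make the energy error arbitrarily large while changing the loss arbitrarily little. Under a priori derivative bounds we find the exact order of the worst-case error. In particular, under a $C^1$ bound the square root is necessary precisely in dimensions two and higher. For a variable wave speed in these dimensions, the loss controls the interior energy if and only if the normal derivative of the speed vanishes on the faces of the periodic cell.

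**Keywords:** physics informed neural network; hidden-layer concatenation; block time marching; wave equation; a posteriori error estimate; glancing rays

## 1. Introduction

A physics informed neural network (PINN) approximates the solution of a partial differential equation by minimizing the residuals of the equation and of its initial and boundary conditions [21]. The loss is usually the only evidence of accuracy available after training. It is therefore important to know which errors a small loss excludes.

Mishra and Molinaro [14] derived error bounds for PINNs from stability estimates, and De Ryck et al. [3] treated the Navier-Stokes equations. Qian et al. [20] introduced losses for equations of second order in time. Lorenz et al. [13] studied semilinear wave equations, and Geredeli et al. [7] a coupled heat-wave system. Müller and Zeinhofer [15] showed that an $L^2$ boundary penalty for an elliptic problem controls the error only in $H^{1/2}$. Zeinhofer et al. [25] obtained coercivity estimates for several linear problems, including hyperbolic ones, and showed that $L^2$ penalties weaken the error norm. Ling et al. [11] obtain stability by restricting the admissible networks.

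Our starting point is the work of Qian, Zhang and Dong [19], who combine the losses of [20] with hidden-layer concatenation [17] and block time marching [4]. Let $\mathcal R^2$ be the sum of the squared residual norms over $l$ time blocks covering $[0,T]$. For the periodic wave equation, their Theorem 5.2 has the form

$$\text{energy of the error}\ \lesssim\ 2^le^{2T}\,(\mathcal R^2+M\mathcal R),\tag{1.1}$$

where $M$ includes the $C^1$ norm of the trained network on the boundary. Their Theorem 6.2 gives a similar bound for the Klein-Gordon equation. The term $M\mathcal R$ is the reason for the square roots on the boundary terms of their algorithm. The loss contains no term that bounds $M$, which raises a question:

- What does this loss control when nothing is known about the network? Are the factor $M$ and the square root properties of the method, or only of its analysis?

The answer depends on the space dimension $d$.

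1. In every dimension, $\mathcal R^2$ controls the energy weighted by the distance to the boundary, with neither $M$ nor a square root. For the wave equation the constant is $C_d(l+T)$. For $d=1$, the setting of all experiments in [19], no weight is needed (Theorems 3.1 and 4.1).
2. For $d\ge2$ the weight is optimal. For the wave equation, the loss fails to control the full energy even on a small fixed architecture (Theorem 3.2).
3. For $d\ge2$ and a gradient bound $M$, the worst-case energy for the wave equation has exact order $(l+T)\mathcal R^2+\sqrt T M\mathcal R$. We find the exact order under bounds on any number of derivatives, for both equations (Theorems 3.3 and 4.2).
4. For a variable wave speed, we characterize when the interior energy is controlled. For a generic speed and $d\ge2$ it is not (Theorem 3.4).

Two mechanisms are responsible. In the periodic problem, a wave can enter through a face at a grazing angle while its mirror image enters through the opposite face, and the periodicity residual barely detects the pair. In the Dirichlet problem, the undetected error is a harmonic boundary layer, as in [15].

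Several ingredients come from the trace theory of the wave equation. The loss of a quarter derivative at a flat boundary is known from Lasiecka and Triggiani [10] and Tataru [24]. Symes [23] and Bao and Symes [1] showed that traces lose nothing when grazing rays are excluded. In free space, a distance weight appears in the trace identities of Bukhgeim and Kardakov and of Narayanan and Rakesh (see [16]). Our Lemma 7.2 is a periodic counterpart, in dual form and with sharp time dependence. The Klein-Gordon estimate uses hidden regularity [9, 12]. To our knowledge, the network-independent bounds for the losses of [19, 20], the matching lower bounds and the fixed-size counterexample are new.

Section 2 describes the networks and the loss. Sections 3 and 4 state the results for the two equations. Section 5 constructs examples that prove sharpness, and Section 6 concludes. The appendix (Section 7) contains auxiliary results and the remaining proofs.

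## 2. Hidden-Layer Concatenated PINNs and Block Time Marching

### 2.1 Networks

A hidden-layer concatenated network is a feed-forward network whose output is an affine function of all its hidden nodes. As in [19], there are at least two hidden layers, the first two use tanh, and later layers use any smooth activations. The input is $(x,t)$. The two outputs approximate the solution $u$ and $v=u_t$. We assume that the exact solution is smooth.

We write $\|\cdot\|$ for the $L^2$ norm on the spatial domain $D\subset\mathbb R^d$, or on the boundary for boundary functions. We set $\rho(x)=\operatorname{dist}(x,\partial D)$. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants never depend on the networks.

### 2.2 Block Time Marching

Let $t_i=i\Delta t$ and $T=t_l$. Block $i$ has its own network $(u_{\theta_i},v_{\theta_i})$, and $(u_{\theta_0},v_{\theta_0})$ denotes the initial data. On $(t_{i-1},t_i]$ the errors are

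$$\hat u=u_{\theta_i}-u,\qquad \hat v=v_{\theta_i}-v,\qquad U=(\hat v,\nabla\hat u).$$

We call $\|U(t)\|^2$ the energy error. The temporal mismatches are

$$J_{i,j}^2=\|(u_{\theta_i}-u_{\theta_{j-1}})(t_{j-1})\|_{H^1(D)}^2+\|(v_{\theta_i}-v_{\theta_{j-1}})(t_{j-1})\|^2 .$$

The original scheme [4] penalizes only $j=i$. The extended scheme [19] penalizes all $1\le j\le i$. Our results hold for both.

### 2.3 Residuals and Loss

On block $i$ let $R_{int1}=\partial_tu_{\theta_i}-v_{\theta_i}$. The residuals $R_{int2}$ and $R_{sb}$ are specified below for each equation. Put

$$\mathcal R_i^2=\int_0^{t_i}\Big(\|R_{int1}\|_{H^1(D)}^2+\|R_{int2}\|^2+\|R_{sb}\|^2\Big)dt+\sum_{b=1}^i\sum_jJ_{b,j}^2,\qquad \mathcal R=\mathcal R_l,$$

where $j$ runs over the penalized indices.

The generalization error $\mathcal E_{G_i}^2$ of [19] is the same sum with a square root on each boundary term of each block. Hence $\mathcal R_i\le\mathcal E_{G_i}$ when $\mathcal E_{G_i}\le1$. For the extended scheme with fixed $l$, one tends to zero if and only if the other does.

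For an integer $m\ge0$, define the worst-case energy error

$$\mathcal W_m(\eta,M)=\sup\Big\{\|U(T)\|^2:\ \mathcal R\le\eta,\ \ \sup_{0<t\le T}\|U(t)\|_{C^m(\bar D)}\le M\Big\},$$

the supremum being over HLConcPINNs of all sizes. The case $m=0$ corresponds to the first-derivative bound in (1.1).

## 3. HLConcPINN for Approximating the Wave Equation

### 3.1 Wave Equation

On $D=(0,1)^d$ consider

$$u_t=v,\qquad v_t-\Delta u=f,\tag{3.1}$$

with given initial data and periodic boundary conditions. Let $\Gamma_j$ be the face $x_j=0$, and write $[w]_j=w|_{x_j=1}-w|_{x_j=0}$.

### 3.2 Hidden-Layer Concatenated Physics Informed Neural Networks

The residuals of [19] are $R_{int2}=\partial_tv_{\theta_i}-\Delta u_{\theta_i}-f$ and $R_{sb}=(\alpha_j,\beta_j)_{j=1}^d$, where

$$\alpha_j=[v_{\theta_i}]_j=[\hat v]_j,\qquad \beta_j=[\nabla u_{\theta_i}]_j=[\nabla\hat u]_j .$$

Let $\gamma_j=[\partial_j\hat u]_j$ be the normal component of $\beta_j$.

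For a function $w$ on $D$ or on a face, with Fourier coefficients $\tilde w(k)$, put $\|w\|_{H^s_\#}^2=\sum_k(1+|k|)^{2s}|\tilde w(k)|^2$. For $|s|<1/2$ this is equivalent to the usual Sobolev norm and imposes no periodicity.

### 3.3 Error Analysis

The proofs of the following theorems are in Sections 5 and 7.2.

**Theorem 3.1.** *Let $d\ge1$ and $t\in(t_{i-1},t_i]$. Every HLConcPINN satisfies*

$$\int_D\rho\,|U(t)|^2dx+\|U(t)\|_{H^{-1/4}_\#}^2+\frac{\|\hat u(t)\|^2}{(1+t)^2}\le C_d\,(i+t)\,\mathcal R_i^2,\tag{3.2}$$

$$\|U(t)\|^2\le C_d\,(i+t)\,\mathcal R_i^2+C_d\sqrt{1+t}\,\sum_{j=1}^d\int_0^t\|\gamma_j\|_{H^{1/4}_\#}^2\,ds .\tag{3.3}$$

*The constant depends only on $d$. If $d=1$, the last term of (3.3) can be omitted.*

For $d\ge2$ the loss alone gives no bound on the full energy.

**Theorem 3.2.** *Let $d\ge2$ and $\kappa>0$, and let any HLConcPINN be given. One can add 4 nodes to the first hidden layer and 24 nodes to the second hidden layer of the last block's network so that every residual and mismatch changes by at most $\kappa$ in norm, while*

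$$\int_{t_{l-1}}^T\|U(t)\|^2dt\ge1/\kappa .$$

For zero data, the architecture $(d+1,4,24,2)$ thus contains networks whose generalization error tends to zero and whose error tends to infinity. This is consistent with (1.1), and shows that $M$ cannot be removed from it. The next theorem gives the exact dependence on $M$.

**Theorem 3.3.** *Let $T\ge1$, $m\ge0$ and $0<(l+T)\eta^2\le M^2$. With constants depending only on $d$ and $m$,*

$$\mathcal W_m(\eta,M)\asymp\begin{cases}(l+T)\,\eta^2,&d=1,\\[2pt] (l+T)\,\eta^2+\sqrt T\,M^{\frac1{2m+1}}\,\eta^{2-\frac1{2m+1}},&d\ge2.\end{cases}$$

*For $d\ge2$, Theorem 3.1 becomes false, even with constants depending on $l$ and $T$, after any one of the following changes: replacing $\rho$ by a weight $w(\rho)\ge0$ with $w(r)/r\to\infty$ as $r\to0$; raising the index $-1/4$; lowering the index $1/4$.*

Finally, let $c$ be a smooth positive periodic function. Replace $v_t$ by $c^{-2}v_t$ in (3.1), and make the same change in $R_{int2}$.

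**Theorem 3.4.** *Let $d\ge2$, and fix $c$, $l$ and $T$.*

*(a) If $\partial_jc=0$ on $\Gamma_j$ for every $j$, then for each compact $K\subset D$ there is a constant $C$ such that every HLConcPINN satisfies $\sup_t\int_K|U(t)|^2dx\le C\mathcal R^2$.*

*(b) Otherwise there are a ball $B$ with $\bar B\subset D$ and a sequence of HLConcPINNs with $\mathcal R\to0$ and $\int_B|U(T)|^2dx\to\infty$.*

**Remark 3.5.** For constant speed, (3.3) shows how to repair the loss. Measuring $\gamma_j$ in $H^{1/4}$ restores control of the full energy, and no smaller Sobolev index does. Adding the tangential gradient of $\gamma_j$ to the loss is therefore sufficient.

## 4. HLConcPINN for Approximating the Nonlinear Klein-Gordon Equation

### 4.1 Nonlinear Klein-Gordon Equation

Let $D$ be a bounded domain with smooth boundary, and consider

$$u_t=v,\qquad \varepsilon^2v_t=a^2\Delta u-\varepsilon_1^2u-g(u)+f,\qquad u|_{\partial D}=u_d,$$

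with given initial data. Here $\varepsilon,a>0$, $\varepsilon_1\ge0$, and $g$ is globally Lipschitz.

### 4.2 Hidden-Layer Concatenated Physics Informed Neural Networks

The residuals of [19] are

$$R_{int2}=\varepsilon^2\partial_tv_{\theta_i}-a^2\Delta u_{\theta_i}+\varepsilon_1^2u_{\theta_i}+g(u_{\theta_i})-f,\qquad R_{sb}=v_{\theta_i}|_{\partial D}-\partial_tu_d .$$

Let $H\hat u(t)$ be the harmonic function with the same boundary values as $\hat u(t)$.

### 4.3 Error Analysis

Constants in this section may depend on $D$, the coefficients and the Lipschitz constant of $g$. The proofs are in Sections 5.3 and 7.3.

**Theorem 4.1.** *For $t\in(t_{i-1},t_i]$, every HLConcPINN satisfies, at time $t$,*

$$\|\hat u\|^2+\|\hat v\|^2+\|\nabla(\hat u-H\hat u)\|^2+\|\hat u\|_{L^2(\partial D)}^2+\int_D\rho\,|\nabla\hat u|^2dx\le C\,i\,e^{Ct}\,\mathcal R_i^2,\tag{4.1}$$

$$\|U\|^2\le C\,i\,e^{Ct}\,\mathcal R_i^2+C\|u_{\theta_i}-u_d\|_{H^{1/2}(\partial D)}^2 .\tag{4.2}$$

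*If $d=1$, the last term of (4.2) can be omitted.*

**Theorem 4.2.** *Let $d\ge2$, and fix $l$, $T$ and $m\ge0$. For $0<\eta\le M$,*

$$\mathcal W_m(\eta,M)\asymp M^{\frac1{m+1}}\,\eta^{2-\frac1{m+1}} .$$

*The weight in (4.1) cannot be replaced by any $w(\rho)\ge0$ with $w(r)/r\to\infty$ as $r\to0$.*

For fixed $l$ and $T$, both equations have worst-case energy of order $M\eta$ when $m=0$. Their exponents differ for every $m\ge1$.

## 5. Explicit Examples

### 5.1 Wave Equation: Two Grazing Packets

This example proves Theorem 3.2. It involves only $x=(x_1,x_2)$ and $t$. Fix $0<\varphi<\pi/2$, and set

$$t_*=T-\min\{\tfrac14,\tfrac{\Delta t}2\},\qquad e=(\sin\varphi,\cos\varphi),\qquad e^\perp=(\cos\varphi,-\sin\varphi).$$

The point $X(t)=(0,\frac12)+(t-t_*)e$ enters the unit square at time $t_*$. Put $s=e\cdot(x-X(t))$ and $y=e^\perp\cdot(x-X(t))$, so that $s_t=-1$ and $y_t=0$. With $\phi=1-\tanh^2$ and $\mu=\lambda^{1/4}$, define

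$$P=(\mu/\lambda)^{1/2}\phi(\lambda s)\phi(\mu y),\qquad Q=P(x_1,x_2,t)+P(1-x_1,x_2,t).$$

Let $c_0=\|\phi\|_{L^2(\mathbb R)}^2\|\phi'\|_{L^2(\mathbb R)}^2$. Add $(Q,Q_t)$ to the last network and let $\lambda\to\infty$.

*Interior residuals.* $R_{int1}$ is unchanged. Also $P_{tt}-\Delta P=-P_{yy}$, whose squared $L^2$ norm is $O(\mu^4/\lambda^2)\to0$.

*Mismatches and the faces with $j\ge2$.* The function $P$ and its derivatives tend to zero uniformly at any fixed positive distance from $X(t)$. For $t\le t_{l-1}$, the point $X(t)$ stays a positive distance from the square. For all $t\le T$, it stays a positive distance from the three sides $x_2=0$, $x_2=1$ and $x_1=1$. So these changes tend to zero. There is no change for $j\ge3$.

*The face $\Gamma_1$.* By symmetry, $[Q_t]_1=[\partial_2Q]_1=0$ and $[\partial_1Q]_1=-2\partial_1Q|_{x_1=0}$. On $x_1=0$, the map $(x_2,t)\mapsto(s,y)$ has Jacobian of modulus $\sin\varphi$. Since $\partial_1P=\sin\varphi\,P_s+\cos\varphi\,P_y$,

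$$\int_{t_{l-1}}^T\|[\partial_1Q]_1\|^2dt\to4c_0\sin\varphi .$$

*Energy.* For $t_*<t\le T$ the two packets concentrate at distinct interior points. Hence $\|Q_t(t)\|^2\to2c_0$.

Now multiply $Q$ by $(\sin\varphi)^{-1/4}$. Choosing $\varphi$ small and then $\lambda$ large makes all changes in the residuals arbitrarily small. By Fatou's lemma, it also makes the time-integrated energy arbitrarily large.

It remains to realize the perturbation. Both $P$ and $P_t$ are polynomials in $z_1=\tanh\lambda s$ and $z_2=\tanh\mu y$, of degree at most 3 in $z_1$ and at most 2 in $z_2$. Take $z_1,z_2$ as first-layer nodes. Choose $b$ with $\tanh^{(n)}(b)\ne0$ for $0\le n\le5$, and take the twelve second-layer nodes

$$\tanh\big(b+h(pz_1+qz_2)\big),\qquad 0\le p\le3,\quad 0\le q\le2 .$$

Their forward difference of order $(n_1,n_2)$ in $(p,q)$, divided by $h^{n_1+n_2}$, tends to $\tanh^{(n_1+n_2)}(b)z_1^{n_1}z_2^{n_2}$ in $C^2$ as $h\to0$. So they approximate $(P,P_t)$ in $C^2$ to any accuracy. The mirror packet doubles the node count. By concatenation the new nodes feed the output directly, whatever the later layers are. This proves Theorem 3.2. ∎

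### 5.2 Wave Equation: A Glancing Beam

We prove the lower bounds and the optimality statements in Theorem 3.3. By Lemma 7.1, it suffices to construct errors that are smooth on each block and to use the original marching scheme.

First take errors that are constant in space, with $\hat u=\int_0^t\hat v\,ds$. The choice $\hat v=\eta t/(2\sqrt T)$ gives $\mathcal R=\eta/2$ and $\|U(T)\|^2=T\eta^2/4$. The choice $\hat v=i\eta/(2\sqrt l)$ on block $i$ gives $\mathcal R=\eta/2$ and $\|U(T)\|^2=l\eta^2/4$. Both have $\|U\|_{C^m}\le M/2$. Hence $\mathcal W_m\gtrsim(l+T)\eta^2$.

Now let $d\ge2$. Fix a nonzero $\Phi_0\in C_c^\infty((-\infty,0))$, and let

$$\Phi(y,s)=(2\pi\mathrm is)^{-1/2}\int e^{\mathrm i(y-z)^2/(2s)}\Phi_0(z)\,dz .$$

This solves $2\mathrm i\Phi_s+\Phi_{yy}=0$ with initial value $\Phi_0$. All its derivatives decay rapidly in $y$, uniformly for $0\le s\le1$. The function $\Phi(\cdot,1)$ is entire and nonzero, so it does not vanish identically on $(1,2)$.

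For $\lambda\in2\pi\mathbb N$ with $\delta=\sqrt{T/\lambda}\le1$, define

$$A=\Phi\Big(\frac{x_1}\delta,\frac tT\Big)+\Phi\Big(\frac{1-x_1}\delta,\frac tT\Big),\qquad \hat u=\lambda^{-1/2}\operatorname{Re}\big(e^{\mathrm i\lambda(x_2-t)}A\big),\qquad \hat v=\hat u_t .$$

The mismatches, including the initial one, and $R_{int1}$ vanish. Since $2\mathrm i\lambda A_t+\partial_1^2A=0$,

$$R_{int2}=\lambda^{-1/2}\operatorname{Re}\big(e^{\mathrm i\lambda(x_2-t)}A_{tt}\big)=O(\lambda^{-1/2}T^{-2}).$$

The only nonzero boundary residual is $\gamma_1=O(\lambda^{-1/2}\delta^{-1})=O(T^{-1/2})$. Each derivative of $\hat u$ costs at most a factor $C\lambda$. Thus

$$\mathcal R\lesssim1,\qquad \sup_t\|U(t)\|_{C^m}\lesssim\lambda^{m+1/2}.\tag{5.1}$$

On $S_\delta=(\delta,2\delta)\times(\frac14,\frac34)^{d-1}$ we have

$$\hat v(T)=\lambda^{1/2}\Big(\operatorname{Im}\big(e^{\mathrm i\lambda(x_2-T)}\Phi(x_1/\delta,1)\big)+O(\delta)\Big).$$

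So there is $\delta_0>0$ such that, for $\delta\le\delta_0$,

$$\int_{S_\delta}|\hat v(T)|^2dx\gtrsim\lambda\delta=\sqrt{T\lambda}.\tag{5.2}$$

Put $\Lambda=(M/\eta)^{2/(2m+1)}$. The second term in Theorem 3.3 equals $\sqrt{T\Lambda}\,\eta^2$. If $\Lambda\le T/\delta_0^2$, the first term dominates it up to a constant. Otherwise choose $\lambda\in[\Lambda,\Lambda+2\pi]$ and multiply the example by a small constant times $\eta$. Then (5.1) and (5.2) give the lower bound.

For the optimality statements, fix $l,T$ and let $\lambda\to\infty$.

- On $S_\delta$ we have $\rho=x_1$. By (5.2), $\int w(\rho)|U(T)|^2\gtrsim T\inf_{r\le2\delta}w(r)/r\to\infty$.
- The function $\hat v$ has no jumps across the faces, and $\|\hat v(T)\|_{H^1_\#}\lesssim\lambda\|\hat v(T)\|$. Interpolation gives $\|\hat v(T)\|_{H^{-\sigma}_\#}\gtrsim\lambda^{1/4-\sigma}\to\infty$ for $0\le\sigma<1/4$.
- For the same $\sigma$, we have $\int_0^T\|\gamma_1\|_{H^\sigma_\#}^2dt\lesssim\lambda^{2\sigma}=o(\|U(T)\|^2)$. ∎

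### 5.3 Klein-Gordon Equation: A Harmonic Boundary Layer

We prove the lower bound and the optimality statement in Theorem 4.2, again using Lemma 7.1.

Let $h_\lambda$ be harmonic with boundary values $\cos\lambda x_1$, where $\lambda\ge1$. The maximum principle gives $|h_\lambda|\le1$. Schauder estimates give $\|h_\lambda\|_{C^{n,1/2}}\lesssim\lambda^{n+1/2}$ for $n\ge2$. By interpolation, $\|h_\lambda\|_{C^n}\lesssim\lambda^n$ for all $n$.

Near a boundary point where $x_2$ is maximal, $x_1$ is one of the local coordinates on $\partial D$. Hence $\|\cos\lambda x_1\|_{H^{1/2}(\partial D)}^2\gtrsim\lambda$ for large $\lambda$. The trace theorem then gives $\|\nabla h_\lambda\|^2\gtrsim\lambda$ for $\lambda\ge\lambda_0$.

The error $\hat u=t^2h_\lambda$, $\hat v=2th_\lambda$ therefore satisfies

$$\mathcal R\lesssim1,\qquad \sup_t\|U(t)\|_{C^m}\lesssim\lambda^{m+1},\qquad \|U(T)\|^2\gtrsim\lambda .$$

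Because $g$ is Lipschitz, the bound on $\mathcal R$ scales linearly with the amplitude. Take $\lambda=\lambda_0(M/\eta)^{1/(m+1)}$ and multiply by a small constant times $\eta$. This gives the lower bound.

For the weight, we have $|\nabla h_\lambda|\lesssim\lambda$, and $\int\rho|\nabla h_\lambda|^2\lesssim1$ by (7.9). So, for suitable constants $c_1,C_1$, at least half of $\|\nabla h_\lambda\|^2$ lies in the layer $c_1/\lambda<\rho<C_1/\lambda$. Hence $\int w(\rho)|\nabla h_\lambda|^2\to\infty$. ∎

## 6. Concluding Remarks

For the two hyperbolic problems of [19], the sum of squared residuals certifies the distance-weighted energy error of every network. In one dimension it certifies the full energy. In higher dimensions, error can collect in a boundary layer that the loss does not detect, and the term $M\mathcal R$ in (1.1) is the true size of its energy. Estimates (3.3) and (4.2) identify the additional boundary quantities that control this layer.

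Our results concern the loss with exact integrals. Passing to finitely many collocation points still requires a quadrature estimate, which depends on the network. The lower bounds describe the worst case, and do not assert that a particular optimizer finds these networks.

## 7. Appendix: Auxiliary Results and Proofs of Main Theorems

### 7.1 Some Auxiliary Results

**Lemma 7.1.** *Prescribe smooth errors on each $\bar D\times[t_{i-1},t_i]$, and let $n\ge2$. There are HLConcPINNs whose errors approximate them arbitrarily well in $C^n$, and whose mismatches $J_{i,j}$ with $j<i$ are arbitrarily small.*

*Proof.* Add the exact solution to the error prescribed on block $i$, and extend the sum smoothly. The times $t_0,\dots,t_{i-2}$ lie outside this block. Using cutoffs in time, give the extension the required values at those times. Networks with one tanh layer are dense in $C^n$ on compact sets [18, Theorem 4.1]. By concatenation, each of them is the output of an HLConcPINN. ∎

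**Lemma 7.2.** *Let $\tau=1+t$, $K\ge0$ and $h\in L^2(0,t)$. For either choice of sign, put*

$$G_n=\int_0^te^{\pm2\pi\mathrm i\sqrt{K^2+n^2}\,(t-s)}h(s)\,ds,\qquad n\in\mathbb Z .$$

*The following hold with absolute constants.*

*(a) $\displaystyle\sum_{n\ne0}\frac{n^2}{K^2+n^2}|G_n|^2\lesssim\tau\|h\|^2$.*

*(b) Let $m_n$ be vectors with $|m_n|\le1$ and $K|m_{n+1}-m_n|\le1$. Then $\sum_nm_nG_ne^{2\pi\mathrm inx}=F^0+F^1$ on $(0,1)$, where*

$$\|F^0\|^2\lesssim\tau\|h\|^2,\qquad \|F^1\|^2\lesssim\sqrt{K\tau}\,\|h\|^2,\qquad \int_0^1\sin(\pi x)|F^1|^2dx\lesssim\tau\|h\|^2 .$$

*If $K<\tau$, one can take $F^1=0$.*

*Proof.* Write $G_n=G(\omega_n)$, where $\omega_n=2\pi\sqrt{K^2+n^2}$ and $G(\omega)=\int_0^te^{\pm\mathrm i\omega(t-s)}h(s)\,ds$. Since $G_{-n}=G_n$, it suffices to estimate coefficients with $n\ge0$. The interval $I_n=[\omega_n,\omega_{n+1}]$ has length $|I_n|\asymp(n+1)/(K+n+1)$. Set

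$$\mu_n=\int_{I_n}\big(|G|^2+\tau^{-2}|G'|^2\big)d\omega .$$

Plancherel's theorem gives $\sum_n\mu_n\le4\pi\|h\|^2$. As in Gallagher's proof of the large sieve [6], we use $\sup_I|G|^2\le|I|^{-1}\int_I|G|^2+2\int_I|GG'|$. Together with the Cauchy-Schwarz inequality, this gives

$$|G_n|^2\lesssim\Big(\tau+\frac K{n+1}\Big)\mu_n,\qquad |G_{n+1}-G_n|^2\le\tau^2|I_n|\,\mu_n .\tag{7.1}$$

The first bound proves (a). It also proves (b) when $K<\tau$.

Let $K\ge\tau$. Put $N_r=2^r\sqrt{K/\tau}$, and let $r_*\ge0$ be the largest integer with $N_{r_*}\le K/\tau$. Fix a smooth even cutoff $0\le\chi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Set $\chi_0(n)=\chi(n/N_0)$, and $\chi_r(n)=\chi(n/N_r)-\chi(n/N_{r-1})$ for $r\ge1$. Define

$$F_r=\sum_n\chi_r(n)m_nG_ne^{2\pi\mathrm inx},\qquad F^1=\sum_{r=0}^{r_*}F_r .$$

The remainder $F^0$ involves only $|n|>K/(2\tau)$, so (7.1) gives its bound.

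Let $B_0=\|h\|^2$. For $r\ge1$ let $B_r$ be the sum of $\mu_n$ over $N_r/2-1\le n\le2N_r$. These ranges have bounded overlap, so $\sum_rB_r\lesssim\|h\|^2$. We claim that

$$\|F_r\|^2\lesssim\frac K{N_r}B_r,\qquad \|\sin(\pi x)F_r\|^2\lesssim\tau^2\frac{N_r}KB_r .\tag{7.2}$$

For $r\ge1$, the sum of $|G_n|^2$ over the range defining $B_r$ is $O(KB_r/N_r)$, by (7.1) and $\tau\le K/N_r$. For $r=0$, the same bound holds over $0\le n\le2N_0$, because $|G_n|^2\le\tau\|h\|^2$ and $N_0\tau=K/N_0$. This proves the first estimate.

For the second, $4\|\sin(\pi x)F_r\|^2$ is the sum of the squared differences of consecutive Fourier coefficients of $F_r$. The sequence $\chi_r(n)m_n$ has increments $O(1/N_r)$. Using (7.1) for the increments of $G_n$, we bound this sum by a constant times

$$\Big(\frac K{N_r^3}+\tau^2\frac{N_r}K\Big)B_r .$$

The second term dominates, since $N_r^2\ge K/\tau$. This proves (7.2).

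Summing the norms $\|F_r\|$ gives $\|F^1\|^2\lesssim(K/N_0)\|h\|^2=\sqrt{K\tau}\,\|h\|^2$. Finally, for $r\le r'$,

$$\Big|\int_0^1\sin(\pi x)F_r\cdot\bar F_{r'}\,dx\Big|\le\|\sin(\pi x)F_r\|\,\|F_{r'}\|\lesssim\tau\,2^{-(r'-r)/2}\sqrt{B_rB_{r'}} .$$

Summing over $r$ and $r'$ proves the weighted bound. ∎

For a smooth positive periodic $c$, write $\Box_c=c^{-2}\partial_t^2-\Delta$. A *ray* is a curve $X(t)$ satisfying $\dot X=c\,\xi/|\xi|$ and $\dot\xi=-|\xi|\nabla c$, with $\xi\ne0$. We use the following published results.

**Lemma 7.3.**

*(a) [2] On a bounded Lipschitz domain, $\|w-w_D\|\le C\|\rho\nabla w\|$, where $w_D$ is the mean of $w$.*

*(b) [9, 12] On a smooth bounded domain, every finite-energy solution of $\varepsilon^2z_{tt}=a^2\Delta z$ with $z|_{\partial D}=0$ satisfies $\int_0^t\|\partial_nz\|_{L^2(\partial D)}^2ds\le C(1+t)\|(z_t,\nabla z)(t)\|^2$.*

*(c) [22] Given a ray on $[0,T]$, a tube around it and an integer $N$, there are Gaussian beams $z=\lambda^{d/4-1}e^{\mathrm i\lambda\psi}\sum_{n=0}^{n_0}\lambda^{-n}a_n$ supported in the tube, with $\|\Box_cz\|_{L^2}=O(\lambda^{-N})$. The functions $\psi,a_n$ are smooth and independent of $\lambda$. They satisfy $\operatorname{Im}\psi\asymp|x-X(t)|^2$ on the support, and $a_0\psi_t\ne0$ on the ray.*

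The next lemma is a standard trace estimate for non-grazing waves; compare [1, 23].

**Lemma 7.4.** *Let $D=(0,1)^d$ and $D'\Subset D$. Suppose that no ray on the torus through a point of $D$ is ever tangent to $\{x_j=0\}$. Then every periodic solution of $\Box_cz=0$ with data in $C_c^\infty(D')$ satisfies*

$$\int_{-T}^T\|(z_t,\nabla z)\|_{L^2(\Gamma_j)}^2dt\le C\|(z_t,\nabla z)(0)\|^2 .$$

*Proof.* Multiply the data by a cutoff in $C_c^\infty(D)$ equal to 1 on $D'$. The map from $((1-\Delta)^{1/2}z(0),z_t(0))$ to $(z_t,\nabla z)$ is then a sum of Fourier integral operators of order $-1/4$, associated with the rays through the support of the cutoff [5, §5.1]. Restriction to $\{x_j=0\}$ is a Fourier integral operator of order $1/4$ away from the conormal directions, and these are not characteristic.

The rays cross $\{x_j=0\}$ transversally. Hence the composition is transversal, and its canonical relation is locally the graph of the map sending an initial covector to the tangential covector at the crossing. The composition has order zero and is bounded from $L^2$ to $L^2_{loc}$ [8, Theorems 25.2.3 and 25.3.1]. Poincaré's inequality on $D'$ completes the proof. ∎

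### 7.2 Proof of Main Theorems from Section 3: Wave Equation

**Proof of Theorem 3.1.** Put $p=\nabla\hat u$ and $\tau=1+t$. Inside each block,

$$\hat v_t=\operatorname{div}p+R_{int2},\qquad p_t=\nabla\hat v+\nabla R_{int1}.$$

Set the errors to zero before time 0. The jump of $U$ at $t_{b-1}$ then has norm at most $J_{b,b}$. By the Cauchy-Schwarz inequality,

$$Z:=\int_0^t\big(\|R_{int1}\|_{H^1}+\|R_{int2}\|\big)ds+\sum_{b\le i}J_{b,b}\lesssim\sqrt{i+t}\;\mathcal R_i .\tag{7.3}$$

For $k\in\mathbb Z^d$, let $k^j$ denote $k$ with its $j$-th entry deleted. Integration by parts gives

$$\widetilde{\partial_jw}(k)=2\pi\mathrm ik_j\tilde w(k)+\widetilde{[w]_j}(k^j).\tag{7.4}$$

Therefore

$$\begin{aligned}\partial_t\tilde{\hat v}&=2\pi\mathrm i\,k\cdot\tilde p+\sum_j\tilde\gamma_j(k^j)+\widetilde{R_{int2}},\\ \partial_t\tilde p&=2\pi\mathrm i\,k\,\tilde{\hat v}+\sum_j\tilde\alpha_j(k^j)e_j+\widetilde{\nabla R_{int1}}.\end{aligned}\tag{7.5}$$

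Integrating in time shows that the mode $k=0$ is $O(\sqrt{i+t}\,\mathcal R_i)$. For $k\ne0$ put $\nu=k/|k|$ and decompose

$$\tilde U=\tfrac12\sum_\pm w_\pm\,(1,\pm\nu)+(0,q),\qquad w_\pm=\tilde{\hat v}\pm\nu\cdot\tilde p,\qquad q=\tilde p-\nu(\nu\cdot\tilde p).$$

*Step 1: the transverse part $q$.* Apply (7.4) to $\partial_jp_r=\partial_rp_j$. This gives

$$2\pi\mathrm i(k_j\tilde p_r-k_r\tilde p_j)=\tilde\beta_r(k^r)\cdot e_j-\tilde\beta_j(k^j)\cdot e_r .$$

Since $q_r=|k|^{-2}\sum_{j\ne r}k_j(k_j\tilde p_r-k_r\tilde p_j)$, it follows that

$$|q_r(k)|\le\frac{|k^r|}{|k|^2}|\tilde\beta_r(k^r)|+\sum_{j\ne r}\frac{|k_j|}{|k|^2}|\tilde\beta_j(k^j)| .$$

Multiply by $|\tilde\alpha_r(k^r)|$ and sum over $k\ne0$. For the first term, use $\sum_{k_r}|k^r|/|k|^2\le C$. For the term with index $j$, fix all entries other than $k_j$ and $k_r$. Then $\tilde\alpha_r$ depends only on $k_j$, and $\tilde\beta_j$ only on $k_r$. The kernel is at most $C/(1+|k_j|+|k_r|)$, so Hilbert's inequality applies. Using the Cauchy-Schwarz inequality in the remaining entries, we obtain

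$$\sum_r\sum_{k\ne0}|q_r(k)|\,|\tilde\alpha_r(k^r)|\lesssim\|R_{sb}\|^2 .$$

Because $q\cdot k=0$, equation (7.5) gives

$$\tfrac12\partial_t|q|^2\le\sum_r|q_r||\tilde\alpha_r|+|q|\,|\widetilde{\nabla R_{int1}}| .$$

Let $Y=\sup_{s\le t}\|q(s)\|_{\ell^2}$, which is finite. Integrate in time, include the jumps, and sum over $k$. The result is $Y^2\le2YZ+C\mathcal R_i^2$. Hence $Y^2\lesssim(i+t)\mathcal R_i^2$.

*Step 2: the propagating part.* By (7.5),

$$\partial_tw_\pm=\pm2\pi\mathrm i|k|w_\pm+\sum_j(\tilde\gamma_j\pm\nu_j\tilde\alpha_j)+\widetilde{R_{int2}}\pm\nu\cdot\widetilde{\nabla R_{int1}} .$$

In Duhamel's formula, the interior residuals and the jumps contribute $O(Z)$ in $\ell^2$. For the terms from face $j$, fix $k^j$ and apply Lemma 7.2 with $K=|k^j|$ and $n=k_j$. Part (a) handles $\nu_j\tilde\alpha_j$. Part (b) handles $\tilde\gamma_j$, with $m_n=\frac12(1,\pm\nu)$, and with $m_0=0$ if $k=0$.

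Let $U^1$ be the sum of all the resulting parts $F^1$, multiplied by their tangential exponentials. Let $U^0=U(t)-U^1$. Use Parseval's identity in the tangential variables, together with $\rho(x)\le\sin\pi x_j$ and $|k|\ge|k^j|$. With Step 1, this gives

$$\|U^0\|^2\lesssim(i+t)\mathcal R_i^2,\qquad \int_D\rho|U^1|^2dx\lesssim\tau\mathcal R_i^2,\qquad \|U^1\|_{H^{-1/4}_\#}^2\lesssim\sqrt\tau\,\mathcal R_i^2,\tag{7.6}$$

and also

$$\|U^1\|^2\lesssim\sqrt\tau\sum_j\int_0^t\|\gamma_j\|_{H^{1/4}_\#}^2ds .$$

If $d=1$, then $K=0$ and $U^1=0$. All the assertions about $U$ follow.

*Step 3: the error $\hat u$.* Integrate $\hat u_t=\hat v+R_{int1}$ over $D$ and in time. By (7.3) and the bound on the zero mode, the mean of $\hat u(t)$ is $O(\tau\sqrt{i+t}\,\mathcal R_i)$. Lemma 7.3(a) and the weighted estimate bound $\hat u$ minus its mean. ∎

**Proof of Theorem 3.3.** Section 5.2 proves everything except the upper bounds. For $d=1$ the upper bound is Theorem 3.1.

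Let $d\ge2$ and $N=\lceil(M/\eta)^{2/(2m+1)}\rceil$. Divide $D$ into cubes of side $1/N$. Let $S$ be the $L^2$ projection onto functions that are polynomials of degree at most $m$ on each cube.

Any such function $w$, extended periodically, satisfies $\|w(\cdot+y)-w\|^2\lesssim\min\{1,N|y|\}\|w\|^2$, by scaling on each cube. Integrating against $|y|^{-d-1/2}$ gives $\|w\|_{H^{1/4}_\#}^2\lesssim\sqrt N\|w\|^2$. By duality and (7.6), at time $T$,

$$\|SU\|^2\lesssim\|U^0\|^2+\sqrt N\,\|U^1\|_{H^{-1/4}_\#}^2\lesssim(l+T)\eta^2+\sqrt{TN}\,\eta^2 .$$

Put $\delta=\sqrt{T/N}\ge1/N$. The cubes meeting $\{\rho<\delta\}$ have total volume at most $4d\delta$. By Taylor's theorem, they contribute at most

$$C\delta M^2N^{-2m}\le C\sqrt{TN}\,\eta^2$$

to $\|U-SU\|^2$. On each remaining cube, $I-S$ is a contraction. These cubes contribute at most

$$2\|U^0\|^2+\frac2\delta\int_D\rho|U^1|^2dx\lesssim(l+T)\eta^2+\sqrt{TN}\,\eta^2 .$$

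Since $\sqrt N\lesssim(M/\eta)^{1/(2m+1)}$, the upper bound follows. ∎

**Proof of Theorem 3.4.** For smooth periodic $z$, let $E(t)=\int_D(c^{-2}\hat v\,\bar z_t+\nabla\hat u\cdot\nabla\bar z)\,dx$. Inside each block, Green's formula gives

$$E'=\int_D\big(R_{int2}\bar z_t+\nabla R_{int1}\cdot\nabla\bar z+\hat v\,\overline{\Box_cz}\big)dx+\sum_j\int_{\Gamma_j}(\gamma_j\bar z_t+\alpha_j\partial_j\bar z).\tag{7.7}$$

(a) The hypothesis makes each set $\{x_j=0,\ \xi_j=0\}$ invariant under the ray flow. So a ray through a point of $D$ is never tangent to a face, and Lemma 7.4 applies.

Choose an open cube $D'$ with $K\subset D'\Subset D$. Let $z$ solve $\Box_cz=0$ with data in $C_c^\infty(D')$ at time $t$. Integrate (7.7), including the jumps. Energy conservation and Lemma 7.4 give $|E(t)|\lesssim\mathcal R\,\|(z_t,\nabla z)(t)\|$. Thus, uniformly in $t$,

$$\|\hat v(t)\|_{L^2(D')}+\|\Delta\hat u(t)\|_{H^{-1}(D')}\lesssim\mathcal R .$$

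Integrating $\hat u_t=\hat v+R_{int1}$ gives $\|\hat u(t)\|_{L^2(D')}\lesssim\mathcal R$. Finally, test $\Delta\hat u$ against $\zeta^2\hat u$, where $\zeta\in C_c^\infty(D')$ equals 1 on $K$. This gives $\|\zeta\nabla\hat u\|^2\lesssim\mathcal R\|\zeta\nabla\hat u\|+\mathcal R^2$, which proves (a).

(b) After relabeling, $\partial_1c(x^0)\ne0$ at an interior point $x^0$ of $\Gamma_1$. Consider the ray with $X(t_*)=x^0$ and $\xi(t_*)=e_2$. It satisfies $\dot X_1(t_*)=0$ and $\ddot X_1(t_*)=-c\,\partial_1c\ne0$. Choose $t_*<T$ close to $T$. Then $X(T)$, reduced modulo 1, is the center of a ball $B\Subset D$.

Take the beams of Lemma 7.3(c) with $N>d/4+2$, in a tube thin enough that they can be periodized and that their data at time $T$ are supported in $B$. Their energy is $O(1)$. Let $\zeta\in C_c^\infty(\Gamma_1\times(0,T))$ satisfy $0\le\zeta\le1$ and equal 1 near $(x^0,t_*)$. Put

$$\gamma=\zeta^2z_t|_{\Gamma_1},\qquad \Lambda^2=\int_0^T\!\!\int_{\Gamma_1}\zeta^2|z_t|^2 .$$

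For $|t-t_*|\le\lambda^{-1/4}$, the ray is within $O(\lambda^{-1/2})$ of $\Gamma_1$. At each such time, $|z_t|^2\gtrsim\lambda^{d/2}$ on a part of $\Gamma_1$ of area comparable to $\lambda^{-(d-1)/2}$. Hence $\Lambda^2\gtrsim\lambda^{1/4}\to\infty$.

Let $w_0=\frac12x_1(x_1-1)\gamma$. The function $\Box_cw_0$, computed in $D$, extends to a periodic Lipschitz function. Let $w_1$ be the periodic solution of $\Box_cw_1=-\Box_cw_0$ with zero data. Set $\hat u=w_0+w_1$ and $\hat v=\hat u_t$.

By standard energy estimates, $\hat u\in H^2(D\times(0,T))$ and $\|\hat v\|\lesssim\|\gamma\|_{C^2}\lesssim\lambda^{d/4+2}$. The only nonzero residual is $\gamma_1=\gamma$, so $\mathcal R\le\Lambda$. Identity (7.7) extends to this error by density, and gives $E(T)=\Lambda^2+o(1)$. Therefore $\|U(T)\|_{L^2(B)}\gtrsim\Lambda^2$.

Take the real or imaginary part, whichever has the larger energy in $B$, and divide by $\Lambda^{3/2}$. Then $\mathcal R\to0$ and $\|U(T)\|_{L^2(B)}\to\infty$. When $\hat v=\hat u_t$, both quantities are continuous in $\hat u\in H^2$, by the trace theorem. We may therefore replace $\hat u$ by a smooth function and apply Lemma 7.1. ∎

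### 7.3 Proof of Main Theorems from Section 4: Klein-Gordon Equation

**Proof of Theorem 4.1.** The errors satisfy

$$\hat u_t=\hat v+R_{int1},\qquad \varepsilon^2\hat v_t=a^2\Delta\hat u+F,\qquad \hat v|_{\partial D}=R_{sb},$$

where $\|F\|\le\|R_{int2}\|+C\|\hat u\|$. Let $z$ solve $\varepsilon^2z_{tt}=a^2\Delta z$ and be a finite sum of Dirichlet eigenmodes. Green's formula gives

$$\frac d{dt}\int_D(\varepsilon^2\hat vz_t+a^2\nabla\hat u\cdot\nabla z)\,dx=\int_D(Fz_t+a^2\nabla R_{int1}\cdot\nabla z)\,dx+a^2\int_{\partial D}R_{sb}\,\partial_nz .\tag{7.8}$$

On the left we may replace $\hat u$ by $w=\hat u-H\hat u\in H_0^1(D)$, since $\int_D\nabla H\hat u\cdot\nabla z\,dx=0$. The data of such $z$ at time $t$ are dense in $H_0^1\times L^2$.

Integrate (7.8), including the jumps. Apply Lemma 7.3(b) and (7.3), and take the supremum over data of unit energy. This bounds $\|\hat v\|+\|\nabla w\|$. Adding the integrated equation for $\hat u$, we find that $Y=\|\hat u\|+\|\hat v\|+\|\nabla w\|$ satisfies

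$$Y(t)\le C\sqrt{i+t}\;\mathcal R_i+C\int_0^tY(s)\,ds .$$

Grönwall's inequality bounds the first three terms of (4.1).

On $\partial D$ we have $\hat u_t=R_{sb}+R_{int1}$. The loss measures $R_{int1}$ and the jumps of $\hat u$ in $H^1(D)$. The trace theorem therefore gives $\|\hat u(t)\|_{L^2(\partial D)}\lesssim\sqrt{i+t}\,\mathcal R_i$.

Let $\Psi$ solve $-\Delta\Psi=1$ with $\Psi|_{\partial D}=0$. Hopf's lemma gives $\Psi\gtrsim\rho$. For harmonic $h$, Green's formula applied to $\Psi$ and $h^2$ gives

$$2\int_D\Psi|\nabla h|^2dx+\int_Dh^2dx=\int_{\partial D}h^2|\partial_n\Psi|\lesssim\|h\|_{L^2(\partial D)}^2 .\tag{7.9}$$

Taking $h=H\hat u$ completes the proof of (4.1).

Estimate (4.2) follows from $\|\nabla H\hat u\|\lesssim\|\hat u\|_{H^{1/2}(\partial D)}$. If $d=1$, then $H\hat u$ is affine and is controlled by its two boundary values. ∎

**Proof of Theorem 4.2.** By (4.1), $\|\hat u(T)\|_{L^2(\partial D)}\lesssim\eta$. The a priori bound then gives $\|\hat u(T)\|_{H^{m+1}(\partial D)}\lesssim M$. By interpolation,

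$$\|\hat u(T)\|_{H^{1/2}(\partial D)}^2\lesssim M^{\frac1{m+1}}\eta^{2-\frac1{m+1}} .$$

The upper bound follows from (4.2). The remaining assertions were proved in Section 5.3. ∎

## References

[1] G. Bao, W. W. Symes, A trace theorem for solutions of linear partial differential equations, Math. Methods Appl. Sci. 14 (1991) 553–562.

[2] H. P. Boas, E. J. Straube, Integral inequalities of Hardy and Poincaré type, Proc. Amer. Math. Soc. 103 (1988) 172–176.

[3] T. De Ryck, A. D. Jagtap, S. Mishra, Error estimates for physics-informed neural networks approximating the Navier-Stokes equations, IMA J. Numer. Anal. 44 (2024) 83–119.

[4] S. Dong, Z. Li, Local extreme learning machines and domain decomposition for solving linear and nonlinear partial differential equations, Comput. Methods Appl. Mech. Engrg. 387 (2021) 114129.

[5] J. J. Duistermaat, Fourier Integral Operators, Birkhäuser, 1996.

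[6] P. X. Gallagher, The large sieve, Mathematika 14 (1967) 14–20.

[7] P. G. Geredeli, M. M. Rahman, D. Verma, Error estimates in physics-informed neural networks to heat-wave fluid-structure interactive system, arXiv:2610.03575.

[8] L. Hörmander, The Analysis of Linear Partial Differential Operators IV, Springer, 1985.

[9] I. Lasiecka, J.-L. Lions, R. Triggiani, Nonhomogeneous boundary value problems for second order hyperbolic operators, J. Math. Pures Appl. 65 (1986) 149–192.

[10] I. Lasiecka, R. Triggiani, A cosine operator approach to modeling $L_2(0,T;L_2(\Gamma))$-boundary input hyperbolic equations, Appl. Math. Optim. 7 (1981) 35–93.

[11] L. Ling, S. Ma, Y. Sun, Stable admissible neural classes and convergent physics-informed neural networks, arXiv:2611.24355.

[12] J.-L. Lions, Contrôlabilité exacte, perturbations et stabilisation de systèmes distribués, Tome 1, Masson, 1988.

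[13] B. Lorenz, A. Bacho, G. Kutyniok, Error estimation for physics-informed neural networks approximating semilinear wave equations, arXiv:2402.07153.

[14] S. Mishra, R. Molinaro, Estimates on the generalization error of physics-informed neural networks for approximating PDEs, IMA J. Numer. Anal. 43 (2023) 1–43.

[15] J. Müller, M. Zeinhofer, Notes on exact boundary values in residual minimisation, Mathematical and Scientific Machine Learning, PMLR 190, 2022.

[16] E. K. Narayanan, Rakesh, Spherical means with centers on a hyperplane in even dimensions, Inverse Problems 26 (2010) 035014.

[17] N. Ni, S. Dong, Numerical computation of partial differential equations by hidden-layer concatenated extreme learning machine, J. Sci. Comput. 95 (2023) 35.

[18] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numerica 8 (1999) 143–195.

[19] Y. Qian, Y. Zhang, S. Dong, Error analysis and numerical algorithm for PDE approximation with hidden-layer concatenated physics informed neural networks, arXiv:2406.06350.

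[20] Y. Qian, Y. Zhang, Y. Huang, S. Dong, Physics-informed neural networks for approximating dynamic (hyperbolic) PDEs of second order in time: Error analysis and numerical algorithms, J. Comput. Phys. 495 (2023) 112527.

[21] M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, J. Comput. Phys. 378 (2019) 686–707.

[22] J. Ralston, Gaussian beams and the propagation of singularities, in: Studies in Partial Differential Equations, MAA Stud. Math. 23, 1982, 206–248.

[23] W. W. Symes, A trace theorem for solutions of the wave equation, and the remote determination of acoustic sources, Math. Methods Appl. Sci. 5 (1983) 131–152.

[24] D. Tataru, On the regularity of boundary traces for the wave equation, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 26 (1998) 185–206.

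[25] M. Zeinhofer, R. Masri, K.-A. Mardal, A unified framework for the error analysis of physics-informed neural networks, arXiv:2311.00529.
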